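# Degree-$n^\delta$ Lower Bounds for Matrix and Tensor Robust PCA Without Joint Incoherence Under Polynomially Sparse Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tensor robust principal component analysis (TRPCA) separates a tensor of low tubal rank from sparse noise. Without the joint incoherence condition, its guarantee for $n\times n\times n_3$ data stops near $r^2n_3=n$, where $r$ is the tubal rank. The classical explanation is a reduction from planted clique. That reduction leaves two possibilities open, since planted cliques can be found in quasi-polynomial time, and in polynomial time when the noise is polynomially sparse. In this paper, we close both for low-degree estimators. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $n$ be large, $r^2\min(n_3,n)\ge n^{1+\varepsilon}$, and $r\le n/\ln^2 n$. We construct a random tensor that, with high probability, has tubal rank between $r/2$ and $r$, and has standard incoherence and condition number at most 2. We add independent symmetric noise from a suitable distribution, which corrupts each entry with probability at most $n^{-\delta}$. Every polynomial estimator of degree at most $n^\delta$ then has relative mean squared error at least $1-r/n$, even after arbitrary entrywise preprocessing. Exhaustive search has vanishing relative error when $n_3$ is polynomial in $n$. The case $n_3=1$ covers matrix robust PCA from rank $n^{(1+\varepsilon)/2}$ onward.

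**INDEX TERMS** Robust PCA, tensor robust CUR, joint incoherence, low-degree polynomials, computational lower bounds, nearly orthogonal vectors.

## I. INTRODUCTION

Hyperspectral cubes, videos, and many other data sets are modeled as a low-rank signal plus sparse gross errors. Robust PCA (RPCA) [1], [2] recovers the signal by convex optimization, and TRPCA [3] does the same for third-order tensors. To save time and memory, Salut and Anderson [4] apply TRPCA to a few sampled slices and rebuild the tensor by a CUR formula. Their tensor robust CUR (TRCUR) method follows earlier matrix methods [5], [6].

The guarantees for a constant fraction of errors use two kinds of incoherence. Standard incoherence says that no slice is exceptionally important. Joint incoherence says that the left and right singular vectors are not aligned. The second condition fails for ordinary data such as block-diagonal matrices, and it is costly to do without. For an $n\times n\times n_3$ tensor with bounded standard incoherence, the guarantee of [3] covers only $r^2n_3\lesssim n/\log^2(nn_3)$. For matrices, the admissible rank drops from nearly $n$ to about $\sqrt n$.

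The analysis of TRCUR makes this issue concrete. In [4, Lemma 3], the joint incoherence of a subtensor is bounded through the standard incoherence and condition number of the tensor. That bound would remove the $\sqrt n$ restriction for well-conditioned matrices, but it misses a factor of the rank (Section III-B). One may still hope that another solver, run on the small subtensors, could deliver the same conclusion.

Chen [7] showed that joint incoherence cannot be dropped in polynomial time at corruption rate $1/3$, assuming that planted clique is hard. This leaves two natural ways out. The first is to spend quasi-polynomial time, because a planted clique can be found by enumerating sets of $O(\log n)$ vertices. The second is to assume sparser noise, because at rate $n^{-\delta}$ sets of $O(1/\delta)$ vertices suffice. Both use the same weakness of the instance: its low-rank part contains small blocks that are denser than any block of the noise.

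In this paper, we construct incoherent, well-conditioned, exactly low-rank signals that have no such blocks. Our contributions are the following.

1) We prove a lower bound against estimators of degree $n^\delta$ at any noise rate between $n^{-\delta}$ and $1/4$ (Theorem 1). It holds for large $n$ when $r^2\min(n_3,n)\ge n^{1+\varepsilon}$ and $r\le n/\ln^2n$, for a signal distribution and a noise distribution that we construct. For $n_3\le n$, its threshold matches the guarantee of [3] up to a factor $n^{\varepsilon}$ and logarithms.
2) We show that the obstacle is computational. For $n_3$ polynomial in $n$, exhaustive search estimates the same signals with vanishing relative error.
3) We show that, with high probability, the convex TRPCA step fails on these instances for every choice of lateral slices and every regularization parameter (Theorem 3).

Degree $D$ is commonly used as a proxy for running time $\exp(\tilde\Theta(D))$ [8], [9]. In that reading, the cost of robust PCA jumps from polynomial to $\exp(n^{\Omega(1)})$ at the threshold. Our theorems are unconditional, but they concern the stated classes of estimators and not all algorithms.

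## II. RELATED WORK

Candès et al. [1] proved exact recovery for randomly located errors under standard and joint incoherence. Lu et al. [3] extended this to the T-product. Hsu et al. [10] need only standard incoherence for matrices, but they allow a corrupted fraction of order $1/(\mu r)$ per row and column. Mackey et al. [5] and Cai et al. [6] studied how incoherence passes to sampled submatrices.

The closest earlier lower bound is that of Chen [7]. It is conditional on planted clique and applies to all polynomial-time algorithms, so it is not implied by ours. As explained above, it gives no hardness beyond quasi-polynomial time and none for polynomially sparse noise.

Schramm and Wein [11] introduced the cumulant method for low-degree estimation, which we use in Lemma 5. They obtained degree-$n^{\Omega(1)}$ bounds for planted submatrix and planted dense subgraph, and Luo and Gao [12] treated block models. In the polynomial-degree results for these models, each entry is only a weak and noisy indication of the signal. In robust PCA, most entries equal the signal exactly. Our task is to obtain polynomial degree despite this. We work with coordinate degree, a notion from [8] developed by Kunisky [13]. Planted problems restricted to a fixed set of pairs also appear in [14], where that set models queries. Low-degree predictions can fail, as Jia and Vijayaraghavan [15] showed for a different problem, robust subspace recovery.

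Our construction uses the random tensor products of Alon and Szegedy [16]. They built large sets of nearly orthogonal vectors, and Balla [17] gave a bipartite version. Lemma 1 is a forbidden-intersection estimate of Frankl–Rödl type [18], proved by hypercontractivity in the manner of Klartag and Regev [19]. Lemma 2 uses the shrinking-neighborhood argument of Alon and Rödl [20], which Haviv et al. [21] applied to nearly orthogonal sets over finite fields. We need sparsity of all submatrices up to polynomial size together with isotropy, so we prove the required statement in full. To our knowledge, these ideas have not been applied to robust PCA before.

## III. PRELIMINARIES

Script letters denote tensors in $\mathbb R^{n_1\times n_2\times n_3}$, and the third index ranges over $\mathbb Z_{n_3}$. We write $n=\max(n_1,n_2)$ and $n_{\min}=\min(n_1,n_2)$. The subtensor of lateral slices indexed by $J$ is $\mathcal L_{:J:}$. The norms $\|\cdot\|_F$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are entrywise.

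### A. TUBAL RANK AND CONDITION NUMBER

With $\zeta=e^{-2\pi\mathrm i/n_3}$, the Fourier slices of $\mathcal L$ are
$$\bar L^{(\omega)}=\sum_{k}\zeta^{\omega k}\mathcal L_{::k},\qquad \omega\in\mathbb Z_{n_3}.$$
The T-product multiplies corresponding Fourier slices. The tubal rank is their largest rank, and the spectral norm $\|\mathcal L\|$ is their largest singular value. The condition number $\kappa$ is $\|\mathcal L\|$ divided by their smallest nonzero singular value. The nuclear norm $\|\cdot\|_*$ is dual to the spectral norm [3].

### B. INCOHERENCE CONDITIONS

A tensor of tubal rank $r$ is *$\mu$-incoherent* if, for every Fourier slice, the projections onto its column and row spaces have diagonal entries at most $\mu r/n_1$ and $\mu r/n_2$, respectively. This is standard incoherence.

Joint incoherence is a bound on $\|\mathcal W*\mathcal V^T\|_\infty$, where $\mathcal W*\mathcal S*\mathcal V^T$ is the compact T-SVD. Standard incoherence gives only
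$$\|\mathcal W*\mathcal V^T\|_\infty\le \mu r/\sqrt{n_1n_2}.\tag{1}$$
Equality holds for the $n\times n$ matrix with $r$ equal all-ones diagonal blocks, where $\mu=\kappa=1$. For this matrix with all columns selected, [4, Lemma 3] would give $\sqrt r/n$ in place of the true value $r/n$.

### C. TENSOR ROBUST PCA

Given $\mathcal X=\mathcal L+\mathcal E$, TRPCA solves
$$\min_{\mathcal A}\ \|\mathcal A\|_*+\lambda\|\mathcal X-\mathcal A\|_1.\tag{2}$$
Substituting (1) into the recovery theorem of [3] gives exact recovery with high probability, for a small constant fraction of randomly located errors, when
$$(\mu r)^2n_3\le c\,n_{\min}/\ln^2(nn_3).\tag{3}$$
We use (3) only for comparison.

### D. COORDINATE DEGREE

A function of $\mathcal X$ has *coordinate degree at most $D$* if it is a finite sum of square-integrable functions, each depending on at most $D$ entries. An estimator has coordinate degree at most $D$ if each of its entries does. This includes polynomials of degree $D$ applied after any entrywise clipping or thresholding. It also includes linear combinations of procedures that adaptively read $D$ entries and return a bounded value.

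### E. CUMULANTS

The joint cumulant of $\xi_0,\dots,\xi_m$ is
$$\operatorname{cum}(\xi_0,\dots,\xi_m)=\sum_P(-1)^{|P|-1}(|P|-1)!\prod_{T\in P}\mathbb E\prod_{l\in T}\xi_l,\tag{4}$$
where $P$ ranges over the partitions of $\{0,\dots,m\}$. It vanishes if the variables split into two nonempty independent groups. Writing $\xi^\alpha=\prod_{l\in\alpha}\xi_l$, we also have
$$\mathbb E[\xi_0\xi^\alpha]=\sum_{\beta\subseteq\alpha}\operatorname{cum}\big(\xi_0,(\xi_l)_{l\in\beta}\big)\,\mathbb E\,\xi^{\alpha\setminus\beta}\tag{5}$$
for $\alpha\subseteq\{1,\dots,m\}$. See [11] for these facts.

### F. TWO STANDARD INEQUALITIES

*Hypercontractivity* [22, Ch. 9]. For a function $f$ on $\{-1,1\}^h$ with Fourier coefficients $\hat f(S)$, and $0<\sigma\le1$,
$$\sum_S\sigma^{|S|}\hat f(S)^2\le\big(\mathbb E|f|^{1+\sigma}\big)^{2/(1+\sigma)}.\tag{6}$$

*Matrix Chernoff bound* [23]. Consider a sum of independent positive semidefinite $R\times R$ matrices of norm at most 1. If its mean has eigenvalues in $[m_-,m_+]$, then the sum has eigenvalues in $[0.9m_-,1.1m_+]$ except with probability $2Re^{-m_-/300}$.

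## IV. PROPOSED CONSTRUCTION

We start from a fixed matrix $M$ of very small rank whose small submatrices are all sparse. Rows and columns receive hidden classes and hidden cyclic shifts. An entry of $M$ is kept when its row and column belong to the same class, and the two shifts determine its position in the tube. Algorithm 1 describes the construction.

**Algorithm 1** Generation of a Hard Instance

**Input:** a matrix $M$ of rank $R$ from Theorem 2, the parameters $r$, $n_3$, $\rho$
**Output:** $\mathcal X=\mathcal L+\mathcal E$

1. Set $q=\lfloor r/R\rfloor$ and $\Lambda=\{\pm M_{ij}:M_{ij}\ne0\}$.
2. Draw independent uniform labels $(a_i,s_i)$ and $(a'_j,s'_j)$ from $\{1,\dots,q\}\times\mathbb Z_{n_3}$, one for each row $i$ and each column $j$.
3. Set $Z_{ijk}=1$ if $a_i=a'_j$ and $s_i-s'_j=k$, and $Z_{ijk}=0$ otherwise.
4. Set $\mathcal L_{ijk}=M_{ij}Z_{ijk}$.
5. Independently for each entry, draw $N$ with $\mathbb P(N=m)=(1-\rho)\rho^m$ for $m\ge0$. Let $\mathcal E_{ijk}$ be the sum of $N$ independent uniform elements of $\Lambda$.

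The noise entries are independent, identically distributed, symmetric, and independent of $\mathcal L$. Each is nonzero with probability between $\rho(1-\rho)$ and $\rho$. Estimators may know $M$ and all parameters. Only the labels and the noise are hidden.

**Theorem 1:** *There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1/2]$, there are $\delta\ge c\,\varepsilon^3/\ln^2(1/\varepsilon)$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and*
$$r^2\min(n_3,n)\ge n^{1+\varepsilon},\qquad r\le\frac{n_{\min}}{\ln^2n},\qquad n^{-\delta}\le\rho\le\frac14.\tag{7}$$
*Then there is a matrix $M$ for which the output of Algorithm 1 satisfies the following.*

*(a) With probability at least $1-1/n$, the tensor $\mathcal L$ has tubal rank in $[r/2,r]$, is 2-incoherent, and has condition number at most 2.*

*(b) Every estimator $\hat{\mathcal L}(\mathcal X)$ of coordinate degree at most $n^\delta$ satisfies*
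$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F^2\ge\Big(1-\frac rn\Big)\mathbb E\|\mathcal L\|_F^2.\tag{8}$$

*(c) An exhaustive search gives an estimator $\tilde{\mathcal L}(\mathcal X)$ with*
$$\mathbb E\|\tilde{\mathcal L}-\mathcal L\|_F^2\le\frac{30\,r\ln(nn_3)}{n_{\min}}\,\mathbb E\|\mathcal L\|_F^2.\tag{9}$$

The zero estimator has error $\mathbb E\|\mathcal L\|_F^2$, so (8) says that degree $n^\delta$ gains almost nothing. We first construct $M$. Parts (a), (b), and (c) are then proved in Sections IV-B, IV-C, and IV-D.

### A. LOCALLY SPARSE MATRICES OF LOW RANK

**Theorem 2:** *For every $\gamma\in(0,1/16]$ there is an integer $K=O(\gamma^{-2}\ln^2(1/\gamma))$ such that the following holds for large $n$ and $n_{\min}\ge n^{2\gamma}$. There are $R\le n^\gamma$ and matrices $U\in\mathbb R^{n_1\times R}$, $V\in\mathbb R^{n_2\times R}$ with unit rows such that $M=UV^T$ has these properties.*

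*(i) The eigenvalues of $(R/n_1)U^TU$ and $(R/n_2)V^TV$ lie in $[0.9,1.1]$.*

*(ii) Every submatrix of $M$ with $v\le n^{1/K}$ rows and columns in total has at most $Kv$ nonzero entries.*

*(iii) The entries of $M$ take at most $(\ln n)^{O_\gamma(1)}$ distinct values.*

The rows of $U$ and $V$ will be tensor products of short sign vectors. Fix an integer $b\ge6$ and put
$$h=100b^2,\qquad K=40b^2,\qquad \eta=2e^{-b}.$$
Let $H=\{x\in\{-1,1\}^h:x_1\cdots x_h=1\}$, with uniform probability measure $\nu$. Since $4$ divides $h$, every vector with coordinate sum zero lies in $H$. Two independent uniform elements of $H$ are therefore orthogonal with probability
$$p_0=2^{1-h}\binom h{h/2}\ge\frac1{\sqrt h}=\frac1{10b}.$$

**Lemma 1:** *If $A,B\subseteq H$ have measure at least $\eta$, then independent uniform $x,y\in H$ satisfy*
$$\mathbb P\big(x\in A,\ y\in B,\ \langle x,y\rangle=0\big)\ge\tfrac12p_0\,\nu(A)\nu(B).$$

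*Proof:* On the full cube, let $f=2\mathbf 1_A/\nu(A)$ and $g=2\mathbf 1_B/\nu(B)$. Both have mean 1. Let $z$ be a uniform sign vector with sum zero, and put $\lambda_S=\mathbb E\prod_{i\in S}z_i$. Let $\theta$ be the probability in the lemma divided by $p_0\nu(A)\nu(B)$. For $x$ uniform on the full cube, with $\circ$ denoting the entrywise product,
$$2\theta=\mathbb E f(x)g(x\circ z)=\sum_S\lambda_S\hat f(S)\hat g(S).$$
Each factor is unchanged when $S$ is replaced by its complement, because $z$, $A$, and $B$ lie in $H$. Hence
$$\theta\ge1-\sum_{0<|S|\le h/2}|\lambda_S\hat f(S)\hat g(S)|.\tag{10}$$

By symmetry, $\binom h{|S|}\lambda_S$ is the coefficient of $w^{|S|}$ in $(1-w^2)^{h/2}$. It vanishes for odd $|S|$. For $|S|=2j$, the inequality $\binom h{2j}\ge\binom{h/2}j^2$ gives
$$|\lambda_S|=\binom{h/2}j\Big/\binom h{2j}\le\binom{h/2}j^{-1}\le(2j/h)^j.$$

The set $A$ has density at least $e^{-b}$ in the full cube, so the right side of (6) is at most $e^{2b\sigma}$. For $j\le b$, taking $\sigma=j/b$ gives
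$$\sum_{|S|=2j}\hat f(S)^2\le(eb/j)^{2j}.$$
For $j>b$, Parseval's identity bounds this sum by $e^b$. The same bounds hold for $g$. By Cauchy–Schwarz, the sum in (10) is at most
$$\sum_{j=1}^b\Big(\frac{2e^2}{100j}\Big)^j+e^b\sum_{b<j\le h/20}10^{-j}+e^b\sum_{j>h/20}2^{-j}.$$
The three terms are less than $0.18$, $0.01$, and $0.01$. Thus $\theta\ge1/2$. □

**Lemma 2:** *Let $x_1,\dots,x_K$ be independent uniform elements of $H$. Let $\phi$ be the measure of the set of $y\in H$ that are orthogonal to none of them. Then $\mathbb E\phi^K\le e^{-bK/4}$.*

*Proof:* Let $B_k$ be the set of vectors orthogonal to none of $x_1,\dots,x_k$, with $B_0=H$. Call step $k$ *weak* if $x_k$ is orthogonal to less than a fraction $p_0/2$ of $B_{k-1}$. When $\nu(B_{k-1})\ge\eta$, Lemma 1 shows that the conditional probability of a weak step is less than $\eta$.

Any other step multiplies the measure by at most $e^{-1/(20b)}$. Therefore $K/2$ such steps reduce it to at most $e^{-b}<\eta$. If $\phi\ge\eta$, at least $K/2$ steps must have been weak while the measure was at least $\eta$. This has probability at most $2^K\eta^{K/2}$. Consequently,
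$$\mathbb E\phi^K\le\eta^K+(2\sqrt\eta)^K\le(3\sqrt\eta)^K\le e^{-bK/4},$$
where the last step uses $b\ge6$. □

*Proof of Theorem 2:* Let $b\ge6$ be the least integer with $b\ge48\gamma^{-1}\ln(100b^2)$. Then $b=O(\gamma^{-1}\ln(1/\gamma))$. Put $t=\lfloor\gamma\ln n/\ln h\rfloor$ and $R=h^t\le n^\gamma$. For large $n$, we have $bt/4\ge6\ln n$.

Draw every row of $U$ and $V$ independently as
$$h^{-t/2}\,x^{(1)}\otimes\cdots\otimes x^{(t)},$$
with independent uniform factors from $H$. Denote the rows by $u_i$ and $v_j$. They have unit norm and second moment matrix $I/R$. Since $n_{\min}/R\ge n^\gamma$, the matrix Chernoff bound gives (i) with probability $1-o(1)$.

An entry of $M$ is $h^{-t}$ times a product of $t$ inner products, each taking at most $h$ values. The product depends only on how often each value occurs. Thus $M$ has at most $(t+1)^h$ distinct entries, which gives (iii).

To prove (ii), fix a set $T$ of $K$ rows. Let $\phi_T$ be the probability, given $U$, that a new random column is nonzero in all rows of $T$. An entry is nonzero exactly when all its $t$ factors are nonzero. Hence $\phi_T$ is a product of $t$ independent copies of the variable in Lemma 2, and
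$$\mathbb E\phi_T^K\le e^{-bKt/4}\le n^{-6K}.$$
Markov's inequality gives $\mathbb P(\phi_T\ge n^{-4})\le n^{-2K}$. With probability at least $1-n^{-K}$, we have $\phi_T<n^{-4}$ for all $T$. Condition on such a matrix $U$.

Let $1\le w\le n^{1/K}$. A given column has at least $K$ nonzero entries in a given set of $w$ rows with probability at most $w^Kn^{-4}\le n^{-3}$. The columns are independent. So the probability that some $w\times w$ submatrix has at least $K$ nonzero entries in every column is at most $n^{2w}n^{-3w}$. The sum over $w$ is at most $2/n$. The same argument applies with rows and columns exchanged. With probability $1-o(1)$, neither kind of square submatrix exists.

Now take a $w_1\times w_2$ submatrix with $w_1+w_2\le n^{1/K}$ and, by symmetry, $1\le w_1\le w_2$. Some column has fewer than $K$ nonzero entries, since otherwise any $w_1$ columns would form an excluded square. Delete that column and repeat, always deleting from the longer side. Each deletion removes fewer than $K$ nonzero entries. This proves (ii). □

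For the rest of the paper, we fix
$$\gamma=\frac\varepsilon8,\qquad\delta=\frac{\varepsilon}{28K},\qquad r_0=qR,\qquad Q=q^2n_3.$$
This $\delta$ has the size stated in Theorem 1. By (7), $n_{\min}\ge r\ge n^{\varepsilon/2}$, so Theorem 2 applies and $q\ge1$. We fix $M$ from that theorem. Then $r/2\le r_0\le r$, and for large $n$,
$$Q=\frac{r_0^2n_3}{R^2}\ge\frac{n^{1+3\varepsilon/4}}4\ge4n^{1+\varepsilon/2},\qquad|\Lambda|\le n^\delta.\tag{11}$$

### B. INCOHERENCE OF THE SIGNAL

Let $U_a$ and $V_a$ consist of the rows of $U$ and $V$ in class $a$. The next lemma implies Theorem 1(a).

**Lemma 3:** *With probability at least $1-1/n$, all matrices $(r_0/n_1)U_a^TU_a$ and $(r_0/n_2)V_a^TV_a$ have eigenvalues in $[0.8,1.25]$. On this event, every Fourier slice of $\mathcal L$ has rank $r_0$ and nonzero singular values in $[0.8,1.25]\sqrt{n_1n_2}/r_0$. Moreover, $\mathcal L$ is 1.25-incoherent.*

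*Proof:* The matrix $U_a^TU_a=\sum_i\mathbf 1[a_i=a]u_iu_i^T$ has mean $U^TU/q$, and likewise for $V_a$. We have $n_{\min}/r_0\ge\ln^2n$. Theorem 2(i), the matrix Chernoff bound, and a union bound give the first claim, with failure probability at most $4n\exp(-0.003\ln^2n)\le1/n$.

The Fourier slices have entries
$$\bar L^{(\omega)}_{ij}=\zeta^{\omega s_i}\,\mathbf 1[a_i=a'_j]\,M_{ij}\,\zeta^{-\omega s'_j}.$$
Up to permutations and unitary diagonal factors, each slice is block diagonal with blocks $U_aV_a^T$. This gives the rank and the singular values. For a row $i$ in class $a$, the diagonal entry of the column-space projection is $u_i^T(U_a^TU_a)^{-1}u_i\le1.25r_0/n_1$. Columns are treated in the same way. □

### C. LOWER BOUND FOR LOW-DEGREE ESTIMATORS

Let $\Gamma$ be the bipartite graph with an edge $(i,j)$ whenever $M_{ij}\ne0$. Let $\Omega$ be the set of positions $e=(i,j,k)$ with $(i,j)\in\Gamma$. Put
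$$D=\lfloor n^\delta\rfloor,\qquad p=\frac{\rho}{2|\Lambda|}\ge\frac{n^{-2\delta}}2.$$
For $e\in\Omega$, let $Y_e$ be the bit $Z_e$ flipped independently with probability $p$. We first reduce the problem to these binary observations.

**Lemma 4:** *For every $f$ of coordinate degree at most $D$, there is a polynomial $F$ of degree at most $D$ such that, for all $e_0\in\Omega$,*
$$\mathbb E\big(f(\mathcal X)-Z_{e_0}\big)^2\ge\mathbb E\big(F(Y)-Z_{e_0}\big)^2.$$

*Proof:* Let $\pi$ be the law of a noise entry. Appending one term to the random sum in Algorithm 1 shows that
$$\pi(x+w)\ge\frac{\rho}{|\Lambda|}\pi(x)=2p\,\pi(x)\qquad\text{for all }x\text{ and all }w\in\Lambda.$$
Fix $e=(i,j,k)\in\Omega$, and let $\pi_z$ be the law of $\mathcal X_e$ given $Z_e=z$. Since $\pm M_{ij}\in\Lambda$, we have $\pi_z\ge2p\,\pi_{1-z}$ for $z=0,1$. Therefore
$$\tau_z=\frac{(1-p)\pi_z-p\,\pi_{1-z}}{1-2p}$$
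is a probability measure, and $\pi_z=(1-p)\tau_z+p\,\tau_{1-z}$.

We can thus generate $\mathcal X$ from $Y$ by drawing $\mathcal X_e$ from $\tau_{Y_e}$ for $e\in\Omega$, and from $\pi$ elsewhere, all independently. Put $F(Y)=\mathbb E[f(\mathcal X)\mid Y]=\mathbb E[f(\mathcal X)\mid Y,Z]$. Each term of $f$ becomes a function of at most $D$ bits, which is a polynomial of degree at most $D$. Jensen's inequality finishes the proof. □

For $\beta\subseteq\Omega$, write $c_\beta(e_0)=\operatorname{cum}(Z_{e_0},(Z_e)_{e\in\beta})$, and define
$$\Delta(e_0)=\sum_{\beta\subseteq\Omega,\ |\beta|\le D}(2/p)^{|\beta|}c_\beta(e_0)^2.$$
The following is the bound of Schramm and Wein [11] in the form that we need.

**Lemma 5:** *Every polynomial $F$ of degree at most $D$ satisfies*
$$\mathbb E\big(F(Y)-Z_{e_0}\big)^2\ge\mathbb EZ_{e_0}-\Delta(e_0).$$

*Proof:* Let $\sigma_e$ equal $1$, $-1$, and $0$ with probabilities $p$, $p$, and $1-2p$, independently of each other and of $Z$. Realize $Y_e$ as $1$, $0$, and $Z_e$ in these three cases. Put
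$$y_e=\frac{Y_e-p}{1-2p},\qquad g_e=\frac{\sigma_e}{\sqrt{2p}},\qquad s=\frac{\sqrt{p/2}}{1-2p}.$$
The products $g^\beta$ are orthonormal. Also $\mathbb E[y_e\mid Z]=Z_e$ and $\mathbb E[y_eg_e\mid Z]=s$. Hence $\mathbb E[y^\alpha g^\beta]$ equals $s^{|\beta|}\mathbb EZ^{\alpha\setminus\beta}$ if $\beta\subseteq\alpha$, and zero otherwise.

By (5), for $|\alpha|\le D$,
$$\mathbb E[Z_{e_0}y^\alpha]=\mathbb E[Z_{e_0}Z^\alpha]=\sum_{|\beta|\le D}c_\beta(e_0)\,s^{-|\beta|}\,\mathbb E[y^\alpha g^\beta].$$
By linearity, the first and last expressions remain equal with $F$ in place of $y^\alpha$. Cauchy–Schwarz, Bessel's inequality, and $s^2\ge p/2$ give
$$\big(\mathbb E[Z_{e_0}F]\big)^2\le\Delta(e_0)\,\mathbb EF^2.$$
Expanding the squared error and minimizing over $\mathbb EF^2$ proves the claim. □

The next lemma is where local sparsity is used. A noisy observation costs a large factor $2/p$. In $\Gamma$, a small set of vertices supports only proportionally many edges, so this cost can be charged to the vertices.

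**Lemma 6:** *For every edge $(i,j)$ of $\Gamma$,*
$$\sum_{k_0\in\mathbb Z_{n_3}}\Delta(i,j,k_0)\le\frac1n.$$

*Proof:* Write $f_0=(i,j)$ and $e_0=(f_0,k_0)$. List a set $\beta$ of size $m\le D$ as distinct positions $e_l=(f_l,k_l)$ for $1\le l\le m$. The edges $f_l$ may repeat.

Fix $f_1,\dots,f_m$, and let $\Theta$ be the set of $\boldsymbol k=(k_0,\dots,k_m)$ for which $e_1,\dots,e_m$ are distinct. If the graph formed by $f_0,\dots,f_m$ is disconnected, the variables $Z_{e_l}$ split into independent groups and the cumulant vanishes. Suppose that it is connected and has $v$ vertices. Then $2\le v\le m+2$.

For $T\subseteq\{0,\dots,m\}$, let $d(T)$ be the number of edges in a spanning forest of $\{f_l:l\in T\}$. The moment $\mathbb E\prod_{l\in T}Z_{e_l}$ equals $(qn_3)^{-d(T)}$ when the equations for the shifts are consistent, and zero otherwise. They are consistent for exactly $n_3^{d(T)}$ choices of $(k_l)_{l\in T}$. For a partition $P$, put
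$$w_P(\boldsymbol k)=\prod_{T\in P}\mathbb E\prod_{l\in T}Z_{e_l},\qquad d(P)=\sum_{T\in P}d(T).$$
It follows that
$$\sum_{\boldsymbol k\in\Theta}w_P(\boldsymbol k)^2\le(q^2n_3)^{-d(P)}=Q^{-d(P)}.\tag{12}$$

We claim that, unless $w_P$ vanishes on $\Theta$,
$$d(P)\ge v-1\qquad\text{and}\qquad d(P)\ge\frac m{2K}.\tag{13}$$
The first inequality holds because the spanning forests together connect all $v$ vertices.

For the second, choose $\boldsymbol k\in\Theta$ with $w_P(\boldsymbol k)\ne0$. Each tube of $Z$ contains at most one nonzero entry. Within a block $T$, the edges $f_l$ with $l\ne0$ must therefore be distinct. They touch at most $2d(T)\le2D+2\le n^{1/K}$ vertices. Theorem 2(ii) gives $|T\setminus\{0\}|\le2Kd(T)$. Summing over the blocks proves (13).

Next, $\sum_P(|P|-1)!\le(m+1)^m$. Indeed, the left side counts ordered partitions in which the block containing $0$ comes first. Such a partition is determined by the block positions of $1,\dots,m$. Apply the triangle inequality in $\ell_2(\Theta)$ to (4), and use (11)–(13):
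$$\sum_{\boldsymbol k\in\Theta}\operatorname{cum}(Z_{e_0},\dots,Z_{e_m})^2\le(m+1)^{2m}(4n)^{-(v-1)}n^{-\varepsilon m/(4K)}.$$

For given $m$ and $v$, there are at most $(2n)^{v-2}$ choices of the vertices outside $f_0$. There are then at most $(m+2)^{2m}$ choices of $f_1,\dots,f_m$. Since $\varepsilon/(4K)=7\delta$, we obtain
$$\sum_{k_0}\Delta(i,j,k_0)\le\frac1{4n}\sum_{v\ge2}2^{-(v-2)}\sum_{m=0}^D\Big(\frac{2(D+2)^4}{p\,n^{7\delta}}\Big)^m.$$
The ratio in the last sum is at most $324n^{-\delta}\le1/2$ for large $n$. Each of the two sums is at most 2. □

*Proof of Theorem 1(b):* For $(i,j)\in\Gamma$, apply Lemmas 4 and 5 to $\hat{\mathcal L}_{ijk}/M_{ij}$. Since $\sum_k\mathbb EZ_{ijk}=1/q$, Lemma 6 gives
$$\sum_k\mathbb E\big(\hat{\mathcal L}_{ijk}-\mathcal L_{ijk}\big)^2\ge M_{ij}^2\Big(\frac1q-\frac1n\Big).$$
Sum over $(i,j)$, and use $\mathbb E\|\mathcal L\|_F^2=\|M\|_F^2/q$ and $q\le r$. □

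### D. RECOVERY BY EXHAUSTIVE SEARCH

*Proof of Theorem 1(c):* Algorithm 1 can produce at most $N_0=(qn_3)^{2n}$ different signals. Among them, let $\tilde{\mathcal L}$ be one that disagrees with $\mathcal X$ in the fewest entries.

Condition on $\mathcal L$. A candidate that differs from $\mathcal L$ in $m$ entries can be selected only if at least half of those entries are corrupted. Since $\rho\le1/4$, Hoeffding's inequality bounds the probability of this by $e^{-m/8}$. The Hamming distance from $\tilde{\mathcal L}$ to $\mathcal L$ is therefore at least $u$ with probability at most $N_0e^{-u/8}$. Its mean is at most
$$8(\ln N_0+1)\le24n\ln(nn_3).$$
Each wrong entry contributes $M_{ij}^2\le1$ to the squared error. Finally, Theorem 2(i) gives
$$\mathbb E\|\mathcal L\|_F^2=\frac{\operatorname{tr}(U^TU\,V^TV)}q\ge\frac{0.81\,n_1n_2}r.$$
Dividing the two bounds proves (9). □

## V. RESULTS

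We now compare Theorem 1 with the known guarantee and apply the construction to TRCUR. The results are asymptotic and the constants are large, so we report no numerical experiments.

### A. LOCATION OF THE THRESHOLD

Table 1 compares (3) and (7) for $n\times n\times n_3$ tensors with bounded standard incoherence. In each row, the lower bound extends up to $r=n/\ln^2n$.

**TABLE 1.** Ranks covered by the convex guarantee and by the lower bound.

| Tube length $n_3$ | Exact recovery by (2), from [3] | Degree $n^\delta$ fails (Theorem 1) |
|---|---|---|
| $1$ (matrices) | $r\lesssim n^{1/2}/\ln n$ | $r\ge n^{1/2+\varepsilon/2}$ |
| $n^\theta$, $0<\theta<1$ | $r\lesssim n^{(1-\theta)/2}/\ln n$ | $r\ge n^{(1-\theta)/2+\varepsilon/2}$ |
| $n$ (cubes) | no rank is covered | $r\ge n^{\varepsilon/2}$ |

The exponents agree as $\varepsilon\to0$. The left column tolerates a constant noise rate, whereas the right column needs only the rate $n^{-\delta}$. Sampling slices cannot avoid the lower bound, since an estimator that uses a fixed set of slices is a special case of one that sees the entire tensor.

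### B. FAILURE OF THE CONVEX STEP

The minimizer of (2) is not known to have low coordinate degree, so we treat it separately. TRCUR [4] relies on (2) returning the clean lateral subtensor.

**Theorem 3:** *In the setting of Theorem 1, the following holds with probability at least $1-2/n$. For every nonempty $J\subseteq\{1,\dots,n_2\}$ and every $\lambda>0$, the tensor $\mathcal L_{:J:}$ is not a minimizer of (2) with input $\mathcal X_{:J:}$.*

*Proof:* Each lateral slice has at least $\frac34\rho n_1n_3$ corrupted entries in expectation, and $\rho n_1\ge n^{\varepsilon/2-\delta}$. By the scalar Chernoff bound, all lateral slices have at least $\rho n_1n_3/2$ corrupted entries, except with probability $1/n$. Assume this event and the event of Lemma 3.

Suppose that $\mathcal C=\mathcal L_{:J:}$ is a minimizer. The optimality conditions give a tensor $\mathcal G$ with
$$\|\mathcal G\|\le1,\qquad\langle\mathcal G,\mathcal C\rangle=\|\mathcal C\|_*,\qquad\|\mathcal G\|_\infty\le\lambda,$$
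and with $|\mathcal G_e|=\lambda$ at every corrupted position. A lateral slice of $\mathcal G$ has Frobenius norm at most $\|\mathcal G\|$. Hence
$$\lambda^2\rho n_1n_3/2\le1.\tag{14}$$

A lateral slice of $\mathcal L$ in class $a$ has squared norm $v_j^TU_a^TU_av_j\in[0.8,1.25]\,n_1/r_0$. It has at most $\operatorname{tr}(U_a^TU_a)\le1.25Rn_1/r_0$ nonzero entries. Its $\ell_1$ norm is thus at most $1.25\sqrt R\,n_1/r_0$. It follows that $\|\mathcal C\|_F^2/\|\mathcal C\|_1\ge0.64/\sqrt R$. Since $\|\mathcal C\|\le\|\mathcal L\|\le1.25\sqrt{n_1n_2}/r_0$,
$$\lambda\ge\frac{\|\mathcal C\|_*}{\|\mathcal C\|_1}\ge\frac{\|\mathcal C\|_F^2}{\|\mathcal C\|\,\|\mathcal C\|_1}\ge\frac{r_0}{2\sqrt{Rn_1n_2}}.$$
The left side of (14) is then at least $\rho r_0^2n_3/(8Rn_2)\ge n^{\varepsilon-\gamma-\delta}/32$. This exceeds 1 for large $n$, a contradiction. □

## VI. CONCLUSION

In this paper, we showed that standard incoherence and a bounded condition number do not make robust PCA tractable for estimators of degree $n^\delta$ once $r^2\min(n_3,n)\ge n^{1+\varepsilon}$. This holds for ranks up to $n_{\min}/\ln^2n$, under a suitably chosen independent noise distribution of rate $n^{-\delta}$. The hard signals are exactly low rank, yet their small submatrices are too sparse to stand out from the noise.

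Two questions remain. Our exponent $\delta$ is of order $\varepsilon^3/\ln^2(1/\varepsilon)$, and we have not determined the best exponents for the degree or the noise rate. It is also open whether comparable hardness for all algorithms follows from a standard complexity assumption.
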